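# Local Stability Thresholds of Heuristically Accelerated ADMM on Large Random Quadratic Programs

Claude

*Autonomous unpublished manuscript*

***Abstract*—The accelerated alternating direction method of multipliers (ADMM) of Pejcic and Jones has a heuristic version with unrestricted penalty, which was observed to diverge on a random quadratic program (QP). This paper asks for which random QPs and penalties the heuristic loses local stability. We consider bound-constrained QPs of growing dimension with an orthogonally invariant Hessian, a regular limiting spectrum, and an active set independent of the Hessian up to sign changes. Nonnegative QPs with sign-symmetric data have this independence property. We determine the region occupied by the non-real eigenvalues of the ADMM iteration matrix, which decides local stability apart from a borderline case. For Hessian eigenvalues equally spaced in $[1,\kappa]$ and a fraction $\alpha$ of free variables, the critical penalty as $\kappa\to\infty$ is $1/(2\sqrt{\alpha(1-\alpha)}-1+\alpha)$ if $\alpha>1/5$, and infinite otherwise. For nonnegative least squares with independent Gaussian data, every fixed penalty is locally stable when the ratio of unknowns to equations is below an explicit constant near $0.646$. Between this constant and one, an interval of penalties is unstable.**

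## I. INTRODUCTION

The alternating direction method of multipliers (ADMM) is a widely used QP solver, and Nesterov extrapolation can be added to it at almost no cost. The model considered here is

$$
\begin{aligned}&\text{minimise}&&\tfrac12x'Px+p'x\\&\text{subject to}&&l_b\le x\le u_b,\end{aligned}\tag{1}
$$

where $P\in\mathbb R^{n\times n}$ is symmetric positive definite, the bounds may be infinite, and a prime denotes transposition without conjugation.

Pejcic and Jones [1] derived an accelerated ADMM from the accelerated Douglas-Rachford (DR) splitting of [2]. Its guarantee requires a penalty $c<\lambda_{\min}(P)$ and a relaxation factor that vanishes as $c$ approaches this bound. They therefore also proposed a heuristic with relaxation factor one and arbitrary $c>0$. For (1), starting from $y_0=v_0$, it reads

$$
\begin{aligned}
z_k&=(P+cI)^{-1}(y_k-p),\\
x_{k+1}&=\operatorname{proj}_{[l_b,u_b]}(2z_k-y_k/c),\\
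v_{k+1}&=y_k+c(x_{k+1}-z_k),\\
y_{k+1}&=v_{k+1}+\beta_k(v_{k+1}-v_k),
\end{aligned}\tag{2}
$$

with $\beta_0=0$ and $\beta_k=(k-1)/(k+2)$ for $k\ge1$. It was tested on random QPs with equally spaced Hessian eigenvalues. Divergence over a range of penalties was reported for condition number 500, but not for 100. What decides whether (2) is stable on a random QP?

The available guarantees do not answer this. Those of [1]–[3] assume a small penalty, and the sharper envelope analysis of [4] establishes convexity only for $c\le\lambda_{\min}(P)$. Near a nondegenerate solution ADMM is a linear iteration [5], and Poon and Liang [6] showed that its non-real eigenvalues can make extrapolation fail. Their test needs the eigenvalues of the given instance, which have been computed numerically for several problems in [7]. Average-case analyses such as [8] use the Hessian spectrum alone, whereas the ADMM matrix is non-normal and also depends on the active set.

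The closest random matrix result is that of Feinberg and Riser [9]. Using diagrammatic methods, they found the complex spectrum of a sign matrix multiplied by a Gaussian Hermitian matrix. ADMM leads to a product of the same type, whose second factor has a general spectrum.

We locate the non-real eigenvalues of this product rigorously as $n\to\infty$. The resulting stability criterion depends only on $c$, the limiting spectrum of $P$ and the fraction of free variables. It applies to all penalties and yields closed-form thresholds for two standard ensembles. The convergence statements are local, and the random model is restricted by Assumptions 1 and 2 below.

Section II sets up the local model and collects the tools. Section III proves the criterion, Section IV derives the thresholds, and Section V concludes.

## II. THEORETICAL TOOLS

### A. Local model of the recursion

Let $x^*$ solve (1), and let $S$ be the set of indices at which no bound is active. Suppose that strict complementarity holds, that is, $(Px^*+p)_i\ne0$ for $i\notin S$. Let $\Pi$ be the coordinate projector onto $S$, and put

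$$
\Pi^\perp=I-\Pi,\quad J=\Pi-\Pi^\perp,\quad H=P/c,\quad R=(I-H)(I+H)^{-1}.
$$

The map $y_k\mapsto v_{k+1}$ in (2) is continuous and piecewise affine. Its linear parts have the form $\frac12(I+\tilde JR)$ with $\tilde J$ a diagonal sign matrix. Since $\|R\|<1$, they are invertible and have norm below one. The unique fixed point is $v^*=(P+cI)x^*+p$, and near it the linear part is

$$
T=\tfrac12(I+JR).
$$

We call the eigenvalues $s_1,\dots,s_n$ of $I-T^{-1}$ the *modes*. Each equals $(\sigma-1)/(\sigma+1)$ for some $|\sigma|\le\|R\|$. The modes thus lie in a compact subset of the open left half-plane determined by $\|R\|$. Since $JTJ=(I+H)^{-1}(\Pi+H\Pi^\perp)$, the matrix

$$
B(s)=(H+sI)\Pi+(I+sH)\Pi^\perp
$$

satisfies

$$
\det B(s)=\det(\Pi+H\Pi^\perp)\prod_{i=1}^n(s-s_i).\tag{3}
$$

Let $\mathcal L$ be the set of non-real $s$ with $\operatorname{Re}s<0$. Throughout the paper we write

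$$
r=|s|,\qquad m=-\frac{2\operatorname{Re}s}{1+r^2},\qquad \psi(r)=\frac{r(2-r)}{1+r^2},
$$

so that $0<m<1$ on $\mathcal L$. Instability will be caused by modes in the following part of a cardioid:

$$
\mathcal C=\{s\in\mathcal L: m\le\psi(r)\}.
$$

The recursion is called *stable* if $v_k\to v^*$ linearly for all $v_0$ in a neighbourhood of $v^*$, which may depend on the instance. It is called *unstable* if both of the following hold:

- There is a neighbourhood of $v^*$ that the iterates leave for almost every $v_0$.
- For each $k\ge3$, the pairs $(v_{k-1},v_k)$ from which the recursion converges form a Lebesgue null set.

In the unstable case, a single arbitrarily small random perturbation of this pair, having a density, prevents convergence almost surely. The next lemma is the eigenvalue test of [6] in the form needed here.

**Lemma 1.** *Assume strict complementarity. The recursion is stable if no mode lies in $\mathcal C$, and unstable if some mode lies in the interior of $\mathcal C$.*

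*Proof:* Near $v^*$, the error $e_k=v_k-v^*$ obeys $e_1=Te_0$ and

$$
e_{k+1}=T\big((1+\beta_{k-1})e_k-\beta_{k-1}e_{k-1}\big).\tag{4}
$$

The companion matrices of (4) converge. The eigenvalues $\zeta$ of their limit solve $\zeta^2=\tau(2\zeta-1)$, where $\tau$ is an eigenvalue of $T$. With $s=1-1/\tau$, this equation is $s=(1-1/\zeta)^2$.

A root with $|\zeta|\ge1$ exists exactly when $|1-\sqrt s|\le1$ for the principal square root. This is equivalent to $r^2\le2(r+\operatorname{Re}s)$, hence to $m\le\psi(r)$, and it never holds for negative real $s$. Strict inequalities correspond to $|\zeta|>1$.

If no mode is in $\mathcal C$, the limit matrix is a strict contraction in some norm. So are all late companion matrices, uniformly, and stability follows.

Now let $s$ be interior to $\mathcal C$. Write the solution of (4) as $e_k=\pi_k(T)e_0$, with polynomials $\pi_k$. Choose $\varsigma^2=\tau$ with $\operatorname{Im}\varsigma>0$, and put $u_k=\varsigma^{-k}\pi_k(\tau)$. Then $u_0=1$, $u_1=\varsigma$ and

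$$
u_{k+1}=(1+\beta_{k-1})\varsigma u_k-\beta_{k-1}u_{k-1}.
$$

By induction, $\operatorname{Im}(u_{k+1}/u_k)\ge\operatorname{Im}\varsigma$. The equation $w+1/w=2\varsigma$ has one root with $|w|>1$ and $\operatorname{Im}w>0$, and the other root is its reciprocal. Poincaré's theorem on recurrences with convergent coefficients [10] shows that $u_{k+1}/u_k$ tends to a root, which must be the larger one. Hence $|\pi_k(\tau)|\to\infty$.

The initial errors with bounded solutions of (4) therefore form a proper subspace, which gives the first property. The same is true of the pairs $(e_{K-1},e_K)$ for each $K$. A convergent trajectory of (2) tends to $v^*$, so it eventually enters one of these subspaces. For $k\ge3$, the map $(v_{k-1},v_k)\mapsto(v_k,v_{k+1})$ has finitely many affine pieces, all invertible. Preimages of null sets are thus null, which gives the second property. □

### B. Random QP model

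Random quantities converge in probability as $n\to\infty$, and "with high probability" means with probability tending to one.

**Assumption 1.** *$P=U\Lambda U'$, where $U$ is Haar orthogonal and independent of the diagonal matrix $\Lambda$. The empirical eigenvalue distribution converges to a deterministic law $\nu$ whose support is an interval $[t_-,t_+]$ with $0<t_-<t_+$. The extreme eigenvalues converge to $t_-$ and $t_+$. Moreover, $\int(t-t_0)^{-2}d\nu(t)=\infty$ for every $t_0\in[t_-,t_+]$.*

This covers equally spaced eigenvalues and Wishart matrices of aspect ratio in $(0,1)$. We write $\mu$ for the image of $\nu$ under $t\mapsto t/c$, which is the limiting spectrum of $H$.

**Assumption 2.** *Strict complementarity holds almost surely, and $|S|/n\to\alpha\in(0,1)$. There is a possibly random diagonal sign matrix $D$ such that $DPD$ has the law of $P$ and is independent of $S$.*

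The independence holds with $D=I$ for test problems generated, as in [11], by choosing the solution and multipliers independently of $P$ and then computing $p$. It also holds for nonnegative QPs in which no solution is prescribed. The proof uses the sign-invariance argument from the average-case analysis of the simplex method [12].

**Lemma 2.** *Let the constraints be $x\ge0$. Suppose that $p$ has a density conditionally on $P$, and that $(DPD,Dp)$ has the law of $(P,p)$ for every fixed diagonal sign matrix $D$. Then Assumption 2 holds with $\alpha=1/2$.*

*Proof:* Take $D$ uniform and independent of $(P,p)$. Then $(P_0,p_0)=(DPD,Dp)$ has the law of $(P,p)$ and is independent of $D$. The substitution $x=D\tilde x$ gives the QP with data $(P_0,p_0)$ and constraints $D\tilde x\ge0$.

For an index set $S_0$, let $\tilde x$ minimise the cost over the vectors supported in $S_0$, and put $\tilde g=P_0\tilde x+p_0$. Each entry of $\tilde x+\tilde g$ is a nonzero linear form in $p_0$, so it is almost surely nonzero. This gives strict complementarity. By the optimality conditions, $S=S_0$ exactly when $D(\tilde x+\tilde g)>0$, which holds for exactly one $D$. Thus, conditionally on $(P_0,p_0)$, the set $S$ is uniform over all index sets. □

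### C. Free probability and anti-concentration

Let $H_\infty$ and $\Pi_\infty$ be freely independent elements of a von Neumann algebra with a faithful normal tracial state $\varphi$. Here $H_\infty$ is self-adjoint with law $\mu$, and $\Pi_\infty$ is a projection of trace $\alpha$. Write $\|K\|_2^2=\varphi(K^*K)$. The Fuglede-Kadison determinant $\Delta(K)=\exp\varphi(\log|K|)$ is multiplicative. We use four known results.

**Proposition 1.**

*(a) ([13, Sec. 4.2], [14]) Let Assumption 1 hold, and let $\Pi$ be deterministic with $\operatorname{rank}\Pi/n\to\alpha$. For every polynomial in $\Pi$ and continuous functions of $H$, the normalised trace and the norm converge to those of the same expression in $\Pi_\infty$ and $H_\infty$.*

*(b) ([15, Prop. 4.1]) If $K_1,K_2$ are $*$-free and have trace zero, then $K_1K_2$ has spectral radius $\|K_1\|_2\|K_2\|_2$.*

*(c) ([16]) Every $K$ has a compactly supported probability measure $\mu_K$, its Brown measure, such that for all $z\in\mathbb C$ and $j\ge1$,*

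$$
\log\Delta(1+zK)=\int\log|1+zw|\,d\mu_K,\quad \int w^jd\mu_K=\varphi(K^j),\quad\int|w|^{2j}d\mu_K\le\|K^j\|_2^2.
$$

*(d) ([17]) There is a universal constant $C$ such that every nonzero nonnegative polynomial $f$ of degree at most four in independent Gaussian variables satisfies $\mathbb P(f\le\varepsilon\,\mathbb Ef)\le C\varepsilon^{1/4}$ for all $\varepsilon>0$.*

Part (a) is proved in [13] with a Gaussian orthogonal ensemble matrix $W$ in place of $H$. The stated form follows by the coupling of [14]. Give $W$ and $H$ the same eigenvectors, with eigenvalues in the same order. Then $\|H-f(W)\|\to0$ for the continuous nondecreasing map $f$ that sends the semicircle law to $\mu$.

Part (c) has the consequence

$$
\varphi(K^j)=0\ \text{ for all } j\ge1,\quad\sup_j\|K^j\|_2<\infty\quad\Longrightarrow\quad\Delta(1+K)=1.\tag{5}
$$

Indeed, $\mu_K$ is then supported in the closed unit disc, and a power series expansion gives $\int\log|1+zw|\,d\mu_K=0$ for $0<z<1$. Let $z\uparrow1$. Fatou's lemma shows that $\log|1+w|$ is integrable. Dominated convergence then applies, because $\frac12|1+w|\le|1+zw|\le2$.

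## III. STABILITY ON RANDOM QPS

### A. The spectral region

For $s\in\mathcal L$ and real $t$, put

$$
a=t+s,\qquad b=1+st,\qquad\chi=\bar ab=st^2+(1+r^2)t+\bar s.
$$

For complex $\omega$ with $|\omega|\le1$, define a real polynomial in $t$ by

$$
\Gamma_{s,\omega}=\alpha|a|^2+(1-\alpha)|b|^2-2\sqrt{\alpha(1-\alpha)}\operatorname{Re}(\omega\chi).\tag{6}
$$

It is at least $(\sqrt\alpha|a|-\sqrt{1-\alpha}|b|)^2$. If $|\omega|<1$, it has degree two and no real zero.

Let $\Sigma$ be the set of $s\in\mathcal L$ for which some $|\omega|\le1$ makes $\Gamma_{s,\omega}$ positive on $\operatorname{supp}\mu$ and satisfies

$$
\int\frac{\chi}{\Gamma_{s,\omega}}\,d\mu=0.\tag{7}
$$

Let $\Sigma^\circ$ be the subset on which this holds with $|\omega|<1$.

Equation (7) says that $\omega$ is a critical point of $\int\log\Gamma_{s,\omega}\,d\mu$. The Hessian of this function is negative definite, since $\operatorname{Re}\chi$ and $\operatorname{Im}\chi$ are linearly independent. By the implicit function theorem, membership of $\Sigma^\circ$ is an open condition on $(s,\alpha)$, and $\omega$ depends smoothly on them.

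There is an equivalent description by moments. In what follows, a quadratic is a polynomial of degree at most two. Call a real quadratic $\Gamma$ *$m$-balanced* if it is positive on $\operatorname{supp}\mu$ and the probability measure proportional to $d\mu/\Gamma$ has mean $m$ and second moment one. Taking real and imaginary parts shows that (7) holds exactly when $\Gamma_{s,\omega}$ is $m$-balanced.

Define the linear functional $\ell_m(g_2t^2+g_1t+g_0)=g_2+mg_1+g_0$. Then

$$
\ell_m(\chi)=0,\qquad\ell_m(|a|^2)=\ell_m(|b|^2)=(1+r^2)(1-m^2).\tag{8}
$$

An $m$-balanced quadratic normalised by $\ell_m(\Gamma)=1-m^2$ satisfies

$$
\int\frac f\Gamma\,d\mu=\frac{\ell_m(f)}{1-m^2}\quad\text{for every quadratic }f.\tag{9}
$$

It is therefore a critical point of the strictly concave function $\int\log\Gamma\,d\mu$ under this normalisation, and so it is unique. We denote it by $\Gamma_m$ when it exists. Condition (7) becomes

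$$
\Gamma_{s,\omega}=(1+r^2)\Gamma_m.\tag{10}
$$

### B. The limit operator

In this subsection $H$, $\Pi$ and $B(s)=a\Pi+b\Pi^\perp$ denote the limit operators, and functions of $t$ are evaluated at $H$. The argument rests on a factorisation of the kind used by Biane and Lehner [18].

Let $q\ne0$ be a constant such that $d=a-bq$ has no zero on $\operatorname{supp}\mu$, and put

$$
h=d^{-1}a=\frac{|a|^2-\bar q\bar\chi}{|d|^2},\qquad\Xi=\alpha\Pi-(1-\alpha)\Pi^\perp,\qquad K=(h-\alpha)\Xi^{-1}.
$$

Then

$$
B(s)(\Pi+q\Pi^\perp)=d\,(h-\Pi^\perp)=d\,(1+K)\,\Xi.\tag{11}
$$

Moreover, $\varphi(\Xi^{-1})=0$ and $\|\Xi^{-1}\|_2^2=1/(\alpha(1-\alpha))$. The task is to choose $q$ so that $h-\alpha$ also has trace zero.

**Lemma 3.** *If $s\in\mathcal L\setminus\Sigma$, then the limit operator $B(s)$ is invertible.*

*Proof:* For $\theta\in\mathbb R$ and $|\omega|\le1$, let

$$
\Gamma=|a|^2+e^{2\theta}|b|^2-2e^\theta\operatorname{Re}(\omega\chi),\qquad F(\theta,\omega)=\int\log\Gamma\,d\mu.
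$$

The function $F$ is upper semicontinuous, and strictly concave in $\omega$ where finite. For each $\theta$ it thus has a unique maximiser $\omega(\theta)$.

At this maximiser, $\Gamma$ is positive on $\operatorname{supp}\mu$. Otherwise it would have a double zero there, and $\int d\mu/\Gamma=\infty$ by Assumption 1. The one-sided derivative of $F$ in the direction of $\omega=0$ would then be $+\infty$.

Consequently $F$ is smooth near $(\theta,\omega(\theta))$. By uniqueness and upper semicontinuity, $\omega(\theta)$ is continuous. Danskin's theorem shows that $F_*(\theta)=F(\theta,\omega(\theta))$ has derivative $\partial_\theta F(\theta,\omega(\theta))$.

Since $a$ and $b$ have no real zeros, $F_*(\theta)\ge F(\theta,0)\ge\max(0,2\theta)-C$. Hence $F_*(\theta)-2(1-\alpha)\theta$ attains its minimum. At a minimiser, put $q=e^\theta\omega(\theta)$ and $Z=\int(\chi/\Gamma)\,d\mu$. Stationarity in $\theta$ reads

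$$
\int\frac{|a|^2}{\Gamma}\,d\mu-\operatorname{Re}(qZ)=\alpha.\tag{12}
$$

Suppose that $Z=0$. Then $\Gamma$ is $m$-balanced, and (8) and (12) give $\int|a|^2\Gamma^{-1}d\mu=\int|b|^2\Gamma^{-1}d\mu=\alpha$. Integrating $\Gamma/\Gamma$ yields $\alpha(1+e^{2\theta})=1$. Therefore $\alpha\Gamma=\Gamma_{s,\omega}$ and $s\in\Sigma$, a contradiction.

Thus $Z\ne0$. Optimality over the disc forces $|\omega|=1$ and makes $qZ$ real and negative. Now $\Gamma=|d|^2$, and (12) gives

$$
\int h\,d\mu=\alpha,\qquad\int|h|^2d\mu=\alpha+qZ<\alpha.
$$

So $h-\alpha$ has trace zero and $\|h-\alpha\|_2^2<\alpha(1-\alpha)$. By Proposition 1(b), the spectral radius of $K$ is below one, and the claim follows from (11). □

Inside $\Sigma^\circ$ we use the same factorisation with a quaternion $q$. Quaternions are a known device for non-Hermitian spectra [19].

**Lemma 4.** *Let $L_\alpha(s)=\log\Delta(B(s))$. For $s\in\Sigma^\circ$,*

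$$
2L_\alpha(s)=\log(1+r^2)+\int\log\Gamma_m\,d\mu+\alpha\log\alpha+(1-\alpha)\log(1-\alpha).\tag{13}
$$

*This function is not harmonic on any open disc contained in $\Sigma^\circ$.*

*Proof:* Represent quaternions by complex $2\times2$ matrices, with $z\in\mathbb C$ represented by $\operatorname{diag}(z,\bar z)$. We work with $2\times2$ matrices over the operator algebra and their normalised trace. The operator $B(s)$ becomes $\operatorname{diag}(B(s),B(\bar s))$. The corresponding finite matrices are complex conjugates and have the same singular values. By Proposition 1(a), the two blocks therefore have the same determinant, and the value of $\Delta$ is unchanged.

With $\omega$ from (7) and the quaternion unit $\mathbf j$, take

$$
q=\sqrt{\frac{1-\alpha}{\alpha}}\left(\omega+\sqrt{1-|\omega|^2}\,\mathbf j\right).
$$

Identity (11) remains valid because $q$ commutes with $\Pi$. We have $|d|^2=\Gamma_{s,\omega}/\alpha$, so (7)–(10) give

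$$
\int h\,d\mu=\int|h|^2d\mu=\alpha.
$$

Each entry of $K^j$ is thus a sum of alternating products of free elements of trace zero. Hence $K^j$ has trace zero for $j\ge1$.

By freeness, the inner product of two such products is the product of the inner products of their corresponding factors. Since $\int(h-\alpha)^*(h-\alpha)\,d\mu=\alpha(1-\alpha)I_2$, summing over the matrix indices gives

$$
\|K^j\|_2^2=\big(\alpha(1-\alpha)\|\Xi^{-1}\|_2^2\big)^j=1.
$$

By (5), $\Delta(1+K)=1$. Taking determinants in (11) yields

$$
L_\alpha(s)+(1-\alpha)\log|q|=\int\log|d|\,d\mu+\alpha\log\alpha+(1-\alpha)\log(1-\alpha),
$$

which simplifies to (13).

For the second claim, write $\Gamma_m=g_2t^2+g_1t+g_0$. Differentiating $\ell_m(\Gamma_m)=1-m^2$ and using (9), we obtain

$$
\frac d{dm}\int\log\Gamma_m\,d\mu=-\frac{2m+g_1}{1-m^2}.
$$

Also $|1\pm s|^2=(1+r^2)(1\mp m)$. Consequently $L_\alpha(s)-\log|1-s|$ is a function of

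$$
\varrho=\log\left|\frac{1+s}{1-s}\right|=\frac12\log\frac{1-m}{1+m},
$$

with derivative $(1+m+g_1)/2$ with respect to $\varrho$. The function $\varrho$ is harmonic in $s$ and has no critical points. If $L_\alpha$ were harmonic on a disc, $m+g_1$ would therefore equal a constant $C$ on an interval of values of $m$.

Factor $\Gamma_m=g_2|t-\zeta|^2$ with $\operatorname{Im}\zeta>0$. By (9),

$$
\int\frac{1-\zeta t}{t-\zeta}\,d\mu=\frac{g_1+m(g_2+g_0)}{1-m^2}=m+g_1.
$$

Distinct values of $m$ give distinct $\zeta$. The holomorphic function on the left would equal $C$ at uncountably many points, hence on the whole upper half-plane. This would imply $\int(\zeta-t)^{-1}d\mu=(\zeta+C)/(\zeta^2-1)$, which is impossible because $\operatorname{supp}\mu$ is an interval of positive length. □

### C. Passage to finite matrices

Replacing $P$ by $DPD$ does not change the modes. By Assumption 2 we may therefore condition on $S$ and treat $\Pi$ as deterministic.

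Convergence of traces does not by itself control the eigenvalues of non-normal matrices, because a few tiny singular values can dominate the determinant. The next lemma rules this out. Singular values are denoted by $\sigma_1\ge\sigma_2\ge\cdots$.

**Lemma 5.** *For each $s\in\Sigma^\circ$, $n^{-1}\log|\det B(s)|\to L_\alpha(s)$.*

*Proof:* The upper bound follows from Proposition 1(a) by truncating the logarithm from below. We prove the lower bound. Constants $C$ may change from line to line, but do not depend on $n$ or on the parameter $\varepsilon$ below.

Condition on $\Lambda$, and let $G$ be the diagonal matrix of the values of $g=a/b$ at the eigenvalues of $H$. With high probability $\|G\|,\|G^{-1}\|\le C$. For a uniformly distributed real $n\times i$ isometry $V_i$, put $A_i=V_i'GV_i$. With $n_1=|S|$, we have in distribution

$$
\det B(s)=\det b(H)\det A_{n_1}.
$$

If $i/n\to\alpha'\in(0,1)$, the singular values of $A_i$, each given weight $1/n$, have a limit measure by Proposition 1(a). The integral of the logarithm against this measure is

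$$
L_{\alpha'}(s)-\int\log|b|\,d\mu.\tag{14}
$$

This follows from $g\Pi+\Pi^\perp=(\Pi g\Pi+\Pi^\perp)(1+\Pi^\perp g\Pi)$, since the last factor has determinant one by (5).

Fix a small $\varepsilon>0$, and put $j=\lfloor\varepsilon n\rfloor$, $V=V_{n_1-j}$ and $A=V'GV$. The matrix $A$ is almost surely invertible, because $\det(W'GW)$ is a nonzero polynomial in a real $n\times(n_1-j)$ matrix $W$.

Let $X$ be an $n\times j$ matrix, independent of $V$, with independent $\mathcal N(0,1/n)$ entries. The range of $[V,X]$ is uniformly distributed. Taking a Schur complement gives, in distribution,

$$
\det A_{n_1}=\frac{\det A\cdot\det(X'MX)}{\det([V,X]'[V,X])},\qquad M=G-GVA^{-1}V'G.\tag{15}
$$

The denominator is at most $\|X\|^{2j}$, which is at most $9^j$ with high probability.

Condition also on $V$, and put $f(X)=\det(X'MX)$. This polynomial is homogeneous. Its top-degree Hermite component has squared norm $\mathbb E|f(Z)|^2$, where $Z$ has independent circular complex Gaussian entries of variance $1/n$. Indeed, both quantities equal $n^{-2j}\sum_\iota|f_\iota|^2\iota!$, where $f_\iota$ are the monomial coefficients.

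The matrix $M$ is complex symmetric. By the Takagi factorisation and the unitary invariance of $Z$, it may be replaced in $f(Z)$ by $\operatorname{diag}(\sigma_i(M))$. The Cauchy-Binet formula then gives

$$
f(Z)=\sum_{|\mathcal I|=j}\det(Z_{\mathcal I})^2\prod_{i\in\mathcal I}\sigma_i(M),
$$

where $Z_{\mathcal I}$ consists of the rows indexed by $\mathcal I$. Rotating the phases of the rows shows that the summands are orthogonal. Since $\mathbb E|\det Z_{\mathcal I}|^2=j!/n^j$, we obtain

$$
\big(\mathbb E|f(X)|^2\big)^{1/2}\ge\frac{j!}{n^j}\prod_{i\le j}\sigma_i(M).
$$

Proposition 1(d) gives $\mathbb E\phi^{-1/8}\le C(\mathbb E\phi)^{-1/8}$ for nonnegative polynomials $\phi$ of degree at most four. The polynomial $|f|^2$ has degree at most four in each column of $X$, and this remains true after averaging over other columns. Applying the inequality one column at a time gives

$$
\mathbb E|f|^{-1/4}\le C^j(\mathbb E|f|^2)^{-1/8}.
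$$

By Markov's inequality, with probability at least $1-2^{-j}$,

$$
|f(X)|\ge(\varepsilon/C)^j\prod_{i\le j}\sigma_i(M).\tag{16}
$$

Since $G-M$ has rank at most $n_1-j$, we have $\sigma_j(M)\ge\sigma_{n_1}(G)\ge1/C$. Moreover, $A^{-1}=V'G^{-1}(G-M)G^{-1}V$. Hence $\sigma_i(A^{-1})\le C\sigma_i(M)$ for $i\le j$. Inserting this and (16) into (15) cancels the $j$ smallest singular values of $A$. With high probability,

$$
|\det A_{n_1}|\ge(\varepsilon/C)^j\prod_{i\le n_1-2j}\sigma_i(A).
$$

For small $\varepsilon$, the point $s$ also belongs to the set $\Sigma^\circ$ defined with $\alpha-\varepsilon$. By Lemma 4, (14) is finite for $\alpha'=\alpha-\varepsilon$. The limit measure of $A$ therefore has no atom at zero. The retained singular values stay bounded away from zero, and their logarithmic sum divided by $n$ converges. The omitted singular values are at most $C$, so

$$
n^{-1}\log|\det B(s)|\ge L_{\alpha-\varepsilon}(s)+\varepsilon\log(\varepsilon/C)-o(1)
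$$

with high probability. Letting $\varepsilon\to0$ and using (13) completes the proof. □

The preceding lemmas combine into the main result.

**Proposition 2.** *Let Assumptions 1 and 2 hold, and fix $c>0$. Each of the following holds with high probability.*

*(a) A given compact subset of $\mathcal L\setminus\Sigma$ contains no mode.*

*(b) A given open disc in $\Sigma^\circ$ contains at least $\varepsilon n$ modes, where $\varepsilon>0$ does not depend on $n$.*

*(c) If $\Sigma\cap\mathcal C=\emptyset$, then recursion (2) is stable.*

*(d) If $\Sigma^\circ\cap\mathcal C\ne\emptyset$, then recursion (2) is unstable.*

*Proof:* (a) Apply Proposition 1(a) to $CI-B(s)^*B(s)$ with a large constant $C$. The smallest singular value of $B(s)$ converges, and its limit is positive by Lemma 3. The convergence is uniform on compact sets, since this singular value is Lipschitz in $s$ with constant at most $1+\|H\|$.

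(b) By (3), the functions $n^{-1}\log|\det B(s)|$ are bounded in $L^2$ on the disc with high probability. Lemma 5 and Fubini's theorem therefore give convergence to $L_\alpha$ in $L^1$, in probability. By Lemma 4, there is a smooth $f$, compactly supported in the disc, with $|f|\le1$ and $\int L_\alpha\nabla^2f\ne0$. Then

$$
\frac1n\sum_if(s_i)=\frac1{2\pi n}\int\log|\det B(s)|\,\nabla^2f(s)\,d^2s
$$

has a nonzero limit.

(c) With high probability all modes lie in a fixed compact subset of the open left half-plane. Its intersection with $\mathcal C$ is compact, because $m\le\psi(r)$ fails on the negative real axis. Apply (a) and Lemma 1.

(d) The open set $\Sigma^\circ$ meets the interior of $\mathcal C$. Apply (b) and Lemma 1. □

The only undecided case is that $\mathcal C$ meets $\Sigma$ solely at points with $|\omega|=1$. Parts (a) and (b) describe the iteration matrix of classical ADMM, and do not depend on the extrapolation rule.

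## IV. EXPLICIT THRESHOLDS

### A. Equally spaced eigenvalues

We begin with a sufficient condition for membership of $\Sigma^\circ$.

**Lemma 6.** *Let $s\in\mathcal L$, and let $(t-t_0)^2+\delta^2$ be $m$-balanced, where $t_0\in\mathbb R$ and $\delta>0$. If*

$$
\alpha\big(|t_0+s|^2+\delta^2\big)=(1-\alpha)\big(|1+st_0|^2+r^2\delta^2\big),\tag{17}
$$

*then $s\in\Sigma^\circ$.*

*Proof:* The Hermitian form $|w_1-t_0w_2|^2+\delta^2|w_2|^2$ is positive definite. In the coordinates $a=w_1+sw_2$ and $b=w_2+sw_1$, it equals

$$
q_1|a|^2+q_2|b|^2-2\operatorname{Re}(q_3\bar ab),\qquad|q_3|^2<q_1q_2.
$$

Evaluating at $(w_1,w_2)=(-s,1)$ and $(1,-s)$ shows that (17) means $\alpha q_2=(1-\alpha)q_1$. At $(t,1)$ the form is thus a positive multiple of $\Gamma_{s,\omega}$ with $|\omega|<1$. □

Let the eigenvalues of $P$ be equally spaced in $[1,\kappa]$, as in [1]. Put $r_\alpha=\sqrt{(1-\alpha)/\alpha}$. Then $\psi(r_\alpha)=2\sqrt{\alpha(1-\alpha)}-1+\alpha$, which is positive exactly when $\alpha>1/5$. Define

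$$
c_*(\alpha)=\begin{cases}\dfrac1{2\sqrt{\alpha(1-\alpha)}-1+\alpha},&\alpha>1/5,\\[2mm]\infty,&\alpha\le1/5.\end{cases}
$$

**Proposition 3.** *Fix $\alpha\in(0,1)$ and a penalty $c\ne c_*(\alpha)$. There is $\kappa_0=\kappa_0(\alpha,c)$ such that the following holds for each fixed $\kappa\ge\kappa_0$. Under Assumptions 1 and 2, with $\nu$ uniform on $[1,\kappa]$, recursion (2) is with high probability stable if $c<c_*(\alpha)$ and unstable if $c>c_*(\alpha)$.*

*Proof:* Here $\mu$ is uniform on $[1/c,\kappa/c]$. We use the identities

$$
|m+s|^2=r^2(1-m^2),\qquad|1+sm|^2=1-m^2.\tag{18}
$$

Suppose that there are points $s\in\Sigma\cap\mathcal C$ along a sequence $\kappa\to\infty$. Since $m$ is the mean of a measure on $\operatorname{supp}\mu$, we have $1/c\le m\le\psi(r)$. These points therefore stay in a compact subset of $\mathcal L$. Pass to a subsequence along which $s$ and $\omega$ converge. The limit of $\Gamma_{s,\omega}$ is a nonnegative quadratic, and it is nonzero by (8).

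By (9), the probability measure proportional to $d\mu/\Gamma_{s,\omega}$ has density

$$
\frac{c\,(1+r^2)(1-m^2)}{(\kappa-1)\,\Gamma_{s,\omega}(t)}.
$$

This tends to zero locally uniformly away from the zeros of the limiting quadratic. The measures have second moment one, so they concentrate at its unique real zero, and that zero is the limit of $m$. At a zero of (6) we must have $\alpha|a|^2=(1-\alpha)|b|^2$. By (18), the limit of $r$ is $r_\alpha$. Hence $1/c\le\psi(r_\alpha)$, which is impossible when $c<c_*(\alpha)$. Stability follows from Proposition 2(c).

Now let $c>c_*(\alpha)$, and choose $t_0\in(1/c,\psi(r_\alpha))$. Consider the probability measure proportional to $d\mu/((t-t_0)^2+\delta^2)$. For large $\kappa$, its second moment tends to $t_0^2<1$ as $\delta\to0$. For fixed $\delta>0$, the second moment tends to infinity with $\kappa$. Hence it equals one for some $\delta=\delta_\kappa\to0$. These measures concentrate at $t_0$, so their means $m_\kappa$ tend to $t_0$.

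Substitute $\delta=\delta_\kappa$ and $2\operatorname{Re}s=-m_\kappa(1+r^2)$ in (17). By (18), the difference of its two sides tends to $(\alpha r^2-1+\alpha)(1-t_0^2)$, locally uniformly in $r$. It therefore has a zero $r_\kappa\to r_\alpha$. For large $\kappa$ we have $0<m_\kappa<\psi(r_\kappa)$, so these parameters define a point of $\mathcal C$. Lemma 6 and Proposition 2(d) give instability. □

The threshold is smallest at $r_\alpha=(\sqrt5-1)/2$, where it equals $(1+\sqrt5)/2$. For the nonnegative QPs of Lemma 2 it is exactly $2$, twice the penalty bound of [1]. If at least four fifths of the variables are at a bound, each fixed penalty is stable for all sufficiently large $\kappa$.

Instability does not require a very large condition number. The next result concerns $c=\sqrt\kappa$, the penalty that optimises the standard rate bound of classical ADMM [20].

**Proposition 4.** *Let Assumptions 1 and 2 hold with $\alpha=1/2$ and $\nu$ uniform on $[1,\kappa]$, where $\kappa\ge78$. Then recursion (2) with $c=\sqrt\kappa$ is unstable with high probability.*

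*Proof:* The law $\mu$ is uniform on $[\kappa^{-1/2},\kappa^{1/2}]$. Direct integration shows that $t^2$ is $m_0$-balanced with

$$
m_0=\frac{\log\kappa}{\sqrt\kappa-1/\sqrt\kappa}.
$$

This expression decreases in $\kappa$, and at $\kappa=78$ it is less than $4.357/8.718<1/2$.

The second moment condition for $(t-t_0)^2+\delta^2$ is

$$
\int_{1/\sqrt\kappa}^{\sqrt\kappa}\frac{t^2-1}{(t-t_0)^2+\delta^2}\,dt=0.
$$

At $t_0=\delta=0$, the derivative of the left side in $t_0$ is $2\log\kappa-\kappa+1/\kappa\ne0$. By the implicit function theorem, there is an $m$-balanced quadratic of this form with $\delta>0$ and $0<m<1/2$.

Take $s=-m+i\sqrt{1-m^2}$. Then $r=1$, so (17) holds with $\alpha=1/2$, and $m<\psi(1)$. Apply Lemma 6 and Proposition 2(d). □

This includes $\kappa=100$, for which [1] reported no divergence. The two statements do not conflict. Those experiments used $n=100$ and stopped at a relative tolerance of $10^{-2}$, and their random two-sided boxes are not known to satisfy Assumption 2.

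### B. Gaussian least squares

Let $P=Y'Y/N$, where $Y\in\mathbb R^{N\times n}$ has independent standard Gaussian entries and $n/N\to\gamma\in(0,1)$. Assumption 1 holds with the Marchenko-Pastur law [21]. Define

$$
\gamma_*(\alpha)=\min_{0\le r\le2}\frac{1-2r^2+4r^3}{(1+r^2)\big(\sqrt\alpha+r\sqrt{1-\alpha}\big)^2}.\tag{19}
$$

**Proposition 5.** *Let $P$ be as above, and let Assumption 2 hold. If $\gamma<\gamma_*(\alpha)$, then for every fixed $c>0$ recursion (2) is stable with high probability. If $\gamma_*(\alpha)<\gamma<1$, there is an open interval of penalties for each of which it is unstable with high probability.*

*Proof:* We first compute $\Gamma_m$. The map $\zeta=\xi(\xi-1+\gamma)/(\xi-1)$ is a bijection from $0<|\xi-1|<\sqrt\gamma$ onto $\mathbb C\setminus\operatorname{supp}\nu$. In this parametrisation, the Marchenko-Pastur equation shows that the integrals $\int t^i(\zeta-t)^{-1}d\nu$ for $i=0,1,2$ equal

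$$
\frac{1-1/\xi}\gamma,\qquad\frac{\xi-1}\gamma,\qquad\frac{\xi(\xi-1+\gamma)}\gamma-1.
$$

Taking imaginary parts, the integrals $\int t^i|\zeta-t|^{-2}d\nu$ are in the proportion

$$
|\xi|^{-2}:1:(2\operatorname{Re}\xi-1+\gamma).
$$

By continuity, this also holds for real $\xi$.

Up to positive factors, the quadratics that are nonnegative on $\mathbb R$ and positive on $\operatorname{supp}\mu$ are

$$
Q_\xi(t)=\big|(\xi-1)t-\xi(\xi-1+\gamma)/c\big|^2,\qquad|\xi-1|<\sqrt\gamma.
$$

By the proportion above, extended by continuity to $\xi=1$, the quadratic $Q_\xi$ is $m$-balanced exactly when

$$
|\xi|^2=mc,\qquad2\operatorname{Re}\xi=c/m+1-\gamma.\tag{20}
$$

In that case its coefficients of $t^2$, $t$ and $1$ are

$$
\gamma-\frac{c(1-m^2)}m,\qquad\frac{2(1-m^2)\operatorname{Re}\xi}m-2\gamma m,\qquad\gamma-1+m^2.
$$

Thus $\ell_m(Q_\xi)=\gamma(1-m^2)$, and $\Gamma_m=Q_\xi/\gamma$ has coefficients

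$$
g_2=1-\frac{c(1-m^2)}{\gamma m},\qquad g_0=1-\frac{1-m^2}\gamma.\tag{21}
$$

Conversely, suppose that a positive quadratic $\Gamma$ with non-real roots satisfies (21) and $\ell_m(\Gamma)=1-m^2$. Expanding gives

$$
0<\gamma^2\Big(g_0g_2-\frac{g_1^2}4\Big)=\frac{(1-m^2)^2}{m^2}\Big(mc-\frac{(c/m+1-\gamma)^2}4\Big).
$$

Hence (20) has a solution $\xi$. It satisfies $|\xi-1|^2=\gamma g_2<\gamma$, and so $\Gamma=\Gamma_m$.

By (21), equality of the constant terms in (10) reads

$$
\frac{(1+r^2)(1-m^2)}\gamma=\alpha+(1-\alpha)r^2+2\sqrt{\alpha(1-\alpha)}\operatorname{Re}(\omega\bar s).\tag{22}
$$

The maximum of the right side over $|\omega|\le1$ is $(\sqrt\alpha+r\sqrt{1-\alpha})^2$, which is at most $1+r^2$. On $\mathcal C$ we have $0<r<2$ and

$$
1-m^2\ge1-\psi(r)^2=\frac{1-2r^2+4r^3}{(1+r^2)^2}.
$$

A point of $\Sigma\cap\mathcal C$ therefore forces $\gamma\ge\gamma_*(\alpha)$, whatever the penalty. With Proposition 2(c), this proves the first claim.

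If $\gamma>\gamma_*(\alpha)$, choose $r\in(0,2)$ at which the fraction in (19) is below $\gamma$. The left side of (22) exceeds $(\sqrt\alpha+r\sqrt{1-\alpha})^2$ at $m=0$, and is below it at $m=\psi(r)$. We can thus choose $m\in(0,\psi(r))$ so that (22) holds for all $\omega$ on a chord of the open unit disc.

For such $\omega$, the leading coefficient $g_2$ of $\Gamma_{s,\omega}/(1+r^2)$ lies in $(0,1)$. The first equation in (21) then defines a penalty $c>0$. For this penalty, the converse statement above gives (10), and so $s\in\Sigma^\circ\cap\mathcal C$. Since $\operatorname{Re}(\omega s)$ and $\operatorname{Re}(\omega\bar s)$ are independent linear forms in $\omega$, the penalty ranges over an open interval as $\omega$ moves along the chord. Proposition 2(d) completes the proof. □

For example, consider minimising $\|Yx-\hat y\|^2/(2N)$ subject to $x\ge0$, with $\hat y$ standard Gaussian and independent of $Y$. Lemma 2 applies, and the critical ratio of unknowns to equations is

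$$
\gamma_*(1/2)=\min_{0\le r\le2}\frac{2(1-2r^2+4r^3)}{(1+r^2)(1+r)^2}\approx0.646.
$$

This corresponds to a Hessian condition number of about $84$.

## V. CONCLUSION

On large random QPs satisfying Assumptions 1 and 2, the non-real modes of ADMM occupy a region described by the single equation (7). Apart from a borderline case, the heuristic of [1] is locally stable precisely when this region avoids a fixed cardioid. Stability depends on the fraction of active bounds as well as on the Hessian spectrum. The criterion gives the exact critical penalty for equally spaced eigenvalues in the limit of large condition number, and the exact critical aspect ratio for Gaussian least squares.

Two questions remain open. One is whether local stability implies convergence from every starting point for these ensembles. The other is whether the criterion persists for random two-sided boxes, where the active set can be correlated with the eigenvectors of the Hessian.
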